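# Pinsker Constants and the Regret of Tsallis Regularization under Arbitrary Deterministic Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Beretta, Cesari and Colomboni computed the sharp Pinsker constant $C_{\alpha,K}$ of the $\alpha$-Tsallis entropy. For $0<\alpha\le2$, it yields a regret bound $B_T$ for Follow-the-Regularized-Leader with $K$ experts, $T$ rounds and losses in $[0,1]$. For $\alpha>2$ and $K\ge3$, it vanishes. We determine how much can be gained, for large $T$, when every learning rate may be an arbitrary deterministic function of the horizon and the past losses.

For $0<\alpha\le2$ and $K\ge3$, the gain is at most a universal factor. If also $\alpha\ne1$, then as $T\to\infty$ and afterwards $K\to\infty$, the optimal regret divided by $B_T$ tends to
$$\sqrt{\Gamma(1+\alpha)\,\Gamma(3-\alpha)/2}\;.$$
For $\alpha>2$ and $K\ge4$, the optimal regret has order $(KT)^{1-1/\alpha}$. For $\alpha>2$ and $K=3$, every schedule fixed in advance suffers regret $\Omega(T^{1-1/\alpha})$, whereas loss-dependent rates achieve $O(\sqrt T)$ exactly when $\alpha<3$. We find the optimal order for every real $\alpha$ and every $K\geq 2$.

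## 1 Introduction and Related Works

In *prediction with expert advice*, a learner chooses in each round $t=1,\dots,T$ a point $p_t$ of the probability simplex $\Delta^K$. It then observes a loss vector $\ell_t\in[0,1]^K$. With $L_t:=\ell_1+\dots+\ell_t$, its regret is
$$R_T:=\sum_{t\le T}\langle p_t,\ell_t\rangle-\min_kL_{T,k}\;.$$
Follow-the-Regularized-Leader (FTRL) with the Tsallis entropy $S_\alpha$ and learning rates $\eta_t>0$ plays
$$p_t:=\operatorname*{argmax}_{p\in\Delta^K}\bigl\{S_\alpha(p)-\eta_t\langle L_{t-1},p\rangle\bigr\}\;.\tag{1}$$
This family contains the log-barrier method ($\alpha=0$), exponential weights ($\alpha=1$) and lazy projected gradient descent ($\alpha=2$).

Beretta, Cesari and Colomboni [1] found the best constant in the Pinsker inequality $D_\alpha(p\Vert q)\ge\frac12C_{\alpha,K}\|p-q\|_1^2$, where $D_\alpha$ is the Bregman divergence of $-S_\alpha$. One of their applications is the analysis of (1). Write $M_{\alpha,K}:=\max_{\Delta^K}S_\alpha-\min_{\Delta^K}S_\alpha$. For $0<\alpha\le2$, a tuned constant learning rate gives
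$$R_T\le B_T:=\sqrt{\frac{M_{\alpha,K}}{2\,C_{\alpha,K}}\cdot T}\;.\tag{2}$$
For $\alpha>2$ and $K\ge3$ they prove that $C_{\alpha,K}=0$, so this argument gives nothing.

The sharpness of $C_{\alpha,K}$ does not make (2) optimal. That constant measures the curvature where the entropy is flattest, and a learner could lower its learning rate whenever it approaches such a point. This raises the following question:

> *How far can learning rates that react to the losses improve on the regret given by the sharp Pinsker inequality?*

We answer it for the class of all deterministic learning-rate rules, with no monotonicity or continuity assumption. Let $V_T$ be the smallest worst-case regret in this class. Theorem 3 gives its order in every regime (Table 1). For $0<\alpha\le2$, Theorem 4 gives its exact leading constant as $K\to\infty$.

**Table 1.** Order of $V_T$ for $T\ge T_0(\alpha,K)$, up to factors depending only on $\alpha$.

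| Regime | Order of $V_T$ | Notes |
|---|---|---|
| $\alpha\in\mathbb R$, $K=2$ | $\sqrt T$ | Exponential weights can be imitated |
| $\alpha<0$, $K\ge3$ | $(KT)^{(1-\alpha)/(2-\alpha)}$ | Attained by a constant rate |
| $\alpha=0$, $K\ge3$ | $\sqrt{KT\ln T}$ | Attained by a constant rate |
| $0<\alpha\le2$, $K\ge3$ | $B_T$ | Of order $\sqrt{K^{\lvert1-\alpha\rvert}T}$ if $\alpha\ne1$ |
| $\alpha>2$, $K\ge4$ | $(KT)^{1-1/\alpha}$ | Attained by a constant rate |
| $2<\alpha<3$, $K=3$ | $\sqrt T$ | Needs loss-dependent rates |
| $\alpha=3$, $K=3$ | $\sqrt{T\ln T}$ | Needs loss-dependent rates |
| $\alpha>3$, $K=3$ | $T^{(\alpha-2)/(\alpha-1)}$ | Needs loss-dependent rates |

Thus the decay of $C_{\alpha,K}$ with the dimension for $1<\alpha\le2$ is a cost that every rule pays. Its vanishing for $\alpha>2$ excludes $\sqrt T$ regret once $K\ge4$. Three experts are an exception, with a threshold at $\alpha=3$ that the value $C_{\alpha,3}=0$ does not reveal.

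**Other lower bounds for regularized algorithms.** The closest work is by Gravin, Peres and Sivan [6], on $\alpha=1$. For even $K$, they show that $B_T$ is asymptotically exact for constant and decreasing schedules. They also prove a lower bound of about $\frac23B_T$ for arbitrary, possibly random, schedules. For odd $K$ they lose a factor $\sqrt{1-K^{-2}}$. These schedules do not depend on the losses. Our adversary uses variants of their "looping" and "straight-line" moves, but selects among them in response to the learner.

Johnson et al. [8] prove lower bounds for FTRL with a fixed regularizer on $\ell_p$-balls. Loss-dependent rates are widely used for upper bounds [5, 10]. Ito, Tsuchiya and Honda [7] study limits on how well such rates can optimize the usual upper bound, whereas we bound the regret itself from below.

**Earlier techniques for upper bounds.** The constant-rate upper bounds in Table 1 follow from standard strong and uniform convexity arguments [3, 11]. Our loss-dependent rules regularize with a function of the entropy, which amounts to an implicit learning rate. Bilodeau, Negrea and Roy [2] used this idea for the Shannon entropy. Potentials that scale with the square root of the remaining time appear in [9].

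## 2 Optimal Regret of Tsallis Regularization

Throughout, $K\ge2$, $e_k$ is the $k$-th vertex of $\Delta^K$, and $\mathbf u$ is the uniform distribution. We call $v\in\mathbb R^K$ *tangent* if $\sum_kv_k=0$, and we write $p(A):=\sum_{k\in A}p_k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide factors that depend only on $\alpha$.

**Definition 1 (Tsallis entropies).** With the normalization of [1],
$$S_\alpha(p):=\frac{\sum_kp_k^\alpha}{\alpha(1-\alpha)}\quad(\alpha\ne0,1),\qquad S_0(p):=\sum_k\ln p_k,\qquad S_1(p):=-\sum_kp_k\ln p_k\;.$$
For $\alpha\le0$, the value on the boundary of the simplex is $-\infty$.

For $\alpha>0$ we have $M_{\alpha,K}=\frac1\alpha\int_1^Ks^{-\alpha}\,ds$. The Hessian form of $-S_\alpha$ is
$$Q_p(v):=\sum_kp_k^{\alpha-2}v_k^2\;.$$
We use the following result of [1]. The constant $C_{\alpha,K}$ is the largest $C$ such that $Q_p(v)\ge C\|v\|_1^2$ for all $p\in\operatorname{relint}\Delta^K$ and all tangent $v$. It equals $2^{1-\alpha}$ for $\alpha\le1$, and
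$$K^{1-\alpha}\le C_{\alpha,K}\le\Bigl(1+\frac7{6K^2}\Bigr)K^{1-\alpha}\qquad\text{for }1<\alpha\le2\;.$$

**Definition 2 (Rules and schedules).** A *rule* is any sequence of functions $\eta_t=\eta_t(\ell_1,\dots,\ell_{t-1})\in(0,\infty)$, for $t\le T$. It may depend on $\alpha$, $K$ and $T$. A *schedule* is a rule that does not depend on the losses. For the predictions (1), set
$$V_T:=\inf_{\text{rules}}\ \sup_{\ell_1,\dots,\ell_T\in[0,1]^K}R_T\;,$$
and let $V_T^{\rm sch}$ be the same infimum over schedules.

**Theorem 3 (Optimal orders).** *For every $\alpha\in\mathbb R$ and $K\ge2$ there is $T_0(\alpha,K)$ such that, for all $T\ge T_0(\alpha,K)$:*

1. *$V_T$ equals the entry of Table 1 up to factors depending only on $\alpha$.*
2. *If $\alpha>2$ and $K=3$, then $V_T^{\rm sch}\asymp T^{1-1/\alpha}$.*

Where (2) applies, we can be more precise.

**Theorem 4 (Best improvement of the Pinsker-based bound).** *Let $0<\alpha\le2$. Let $\underline\rho_{\alpha,K}$ and $\overline\rho_{\alpha,K}$ be the lower and upper limits of $V_T/B_T$ as $T\to\infty$. For every $K\ge3$,*
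$$1/\sqrt{12}\le\underline\rho_{\alpha,K}\le\overline\rho_{\alpha,K}\le1\;.$$
*Moreover,*
$$\lim_{K\to\infty}\underline\rho_{\alpha,K}=\lim_{K\to\infty}\overline\rho_{\alpha,K}=\rho_\alpha:=\begin{cases}\sqrt{\Gamma(1+\alpha)\,\Gamma(3-\alpha)/2}&\text{if }\alpha\ne1,\\ 1&\text{if }\alpha=1.\end{cases}$$

**Remark 5.** The factor $\rho_\alpha$ is symmetric about $\alpha=1$, although the dimension enters (2) through $M_{\alpha,K}$ on one side and through $C_{\alpha,K}$ on the other. It is also discontinuous there, since $\rho_\alpha\to1/\sqrt2$ as $\alpha\to1$. The single value $\rho_1=1$ already follows from the classical lower bound for all algorithms [3].

**Remark 6.** The proof gives better finite-$K$ bounds for two familiar algorithms. For exponential weights and even $K\ge4$, it gives $\underline\rho_{1,K}^{\,2}\ge1-\ln2/\ln K$. For lazy gradient descent and $K\ge3$, it gives $\underline\rho_{2,K}^{\,2}\ge1-2/K$.

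For $\alpha>1$, the restriction to deterministic rules cannot be removed.

**Remark 7.** For every $\alpha>1$, randomized loss-dependent learning rates achieve expected regret at most $\sqrt{T\ln K/2}$ on every fixed loss sequence. Appendix B proves this.

## 3 Geometric Intuition Behind the Proofs

This section is informal and is not used later.

The adversary splits the experts into leaders and laggards, whose cumulative losses differ by $z$. Within the groups, it keeps pairs of experts that are nearly tied.

The learner's one parameter $\eta$ now controls two quantities. It fixes the mass $x$ on the laggards through $\eta z\approx h'(x)$, where $h(x)$ is the entropy of the corresponding two-level distribution. It also fixes the cost of reversing the order in every pair. That cost is about $\eta W(x)/8$, where $W$ is an inverse curvature.

The adversary has a target value of $x$. If the learner misses the target, the adversary profits by changing $z$. If the learner meets it, then $\eta$ is determined, and the adversary reverses the pairs. The best choice of targets forces
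$$R_T^2\ge(1-o(1))\,\frac T2\int W\,dh\;.$$

Bound (2) has the same form, with this area replaced by a rectangle of base $M_{\alpha,K}$ and height $1/C_{\alpha,K}$. For $\alpha\ne1$ and large $K$, the ratio of the two areas becomes a Beta integral, which is $\rho_\alpha^2$.

Now let $\alpha>2$. The curvature degenerates when two coordinates are small. With three experts this happens only near a vertex, where the area behaves like $\int_0x^{2-\alpha}dx$. This integral converges exactly when $\alpha<3$. With four experts, two large coordinates can determine $\eta$ while the adversary exploits two small ones.

## 4 Toward the Proofs: Auxiliary Results

Set $\phi(s):=s^{\alpha-1}/(\alpha-1)$, or $\phi(s):=\ln s$ if $\alpha=1$, so that $\phi'(s)=s^{\alpha-2}$. When the round is clear, write $p=p_t$, $\eta=\eta_t$ and $L=L_{t-1}$. For $\alpha\le1$, all coordinates of $p$ are positive. For every $\alpha$, optimality in (1) gives
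$$\phi(p_i)-\phi(p_k)\le\eta\,(L_k-L_i)\quad\text{if }p_i>0,\qquad\text{with equality if also }p_k>0\;.\tag{3}$$
In particular, $L_k\le L_i$ implies $p_k\ge p_i$.

### 4.1 Tools for the lower bounds

Since a rule is deterministic, we may construct $\ell_t$ knowing $p_t$.

Partition the experts into *groups*, and choose some disjoint *pairs*, each inside a group. The *level* $\Lambda_A$ of a group $A$ is the average cumulative loss of its members. We maintain the following invariant:

> In each pair of $A$, the cumulative losses are $\Lambda_A-\frac14$ and $\Lambda_A+\frac14$. Each unpaired member of $A$ has cumulative loss $\Lambda_A$.

Round 1 establishes it: each pair receives the losses $\frac14,\frac34$, and every other expert receives $\frac12$. A *target* is a distribution $q$ that is constant on each group. Since $p_1=\mathbf u$, we have $\langle p_1-q,\ell_1\rangle=0$ for every target.

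Consider a later round. By (3), the better members of the pairs of a group share one probability $p^+$, and the worse members share a probability $p^-\le p^+$. The unpaired members of the group share a probability between these two. Define
$$w:=\frac12\sum_{\text{pairs}}(p^+-p^-),\qquad g(q):=\max\Bigl\{w,\ \max_{A}|p(A)-q(A)|\Bigr\}\;,$$
where $A$ ranges over the groups.

If the probabilities involved are positive, (3) has two consequences. Applied to a pair, with the mean value theorem, it gives
$$\phi(p^+)-\phi(p^-)=\frac\eta2,\qquad p^+-p^-=\frac\eta2\,\xi^{2-\alpha}\quad\text{for some }\xi\in[p^-,p^+]\;.\tag{4}$$
Averaged over two groups $A$ and $A'$, it gives
$$\eta\,(\Lambda_{A'}-\Lambda_A)\ge\phi\bigl(\min_{k\in A}p_k\bigr)-\phi\bigl(\max_{k\in A'}p_k\bigr)\;.\tag{5}$$

**Lemma 8 (Steering toward a target).** *In each round $t\ge2$ and for each target $q$, some loss vector preserves the invariant and satisfies $\langle p_t-q,\ell_t\rangle=g(q)$. Moreover, $\|p_t-q\|_\infty\le3g(q)$.*

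*Proof.* The indicator of a group $A$ gives $p(A)-q(A)$, and the indicator of its complement gives $q(A)-p(A)$. Both preserve the invariant.

To obtain $w$, give loss $1$ to the better member of each pair, $0$ to the worse member, and $\frac12$ to every unpaired expert. All levels rise by $\frac12$, and the members of each pair exchange roles. The learner loses $\frac12+w$, while $q$ loses $\frac12$.

Finally, probabilities within a group differ by at most $2w$, and their average is within $g(q)$ of the value of $q$ on that group. ∎

We first keep the target fixed.

**Lemma 9 (Fixed target).** *Let $T\ge2$, let a rule have worst-case regret at most $R$, and let $q$ be a target. There are losses respecting the invariant and a round $t\ge2$ in which*
$$g(q)\le2R/T\qquad\text{and}\qquad q(A')\,(\Lambda_{A'}-\Lambda_A)\le R\quad\text{for all groups }A,A'\;.$$

*Proof.* Any history can be extended by zero losses, so $R_t\le R$ for every $t\le T$. Apply Lemma 8 in every round $s\ge2$, and let $g_s\ge0$ be the value obtained. With levels taken after round $t$,
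$$R\ge R_t=\sum_{s=2}^tg_s+\sum_Aq(A)\bigl(\Lambda_A-\min_kL_{t,k}\bigr)\;.$$
All terms are nonnegative. Hence the second inequality always holds, and some $g_t$ is at most $R/(T-1)\le2R/T$. ∎

Exact constants and logarithmic factors require a moving target. Take a group of $j$ *leaders* and a group of $K-j$ *laggards*, with at least one pair in total. For $0<x<\bar x:=1-j/K$, let $q(x)$ be the target that gives mass $x$ to the laggards. Its two values are $q_+:=(1-x)/j$ and $q_-:=x/(K-j)$. Set
$$h(x):=S_\alpha(q(x)),\qquad W(x):=\sum_{k\text{ paired}}q_k(x)^{2-\alpha}\;.$$
Note that $h'(x)=\phi(q_+)-\phi(q_-)>0$.

**Proposition 10 (Area bound).** *Fix $\alpha$, $K$, the groups and the pairs, as well as $b\in(0,\bar x)$ and $\theta\in(0,1)$. There are $c>0$ and $T_1$ with the following property. If $T\ge T_1$, $a\in(0,b)$ and*
$$G(x):=\Bigl(\frac12\int_a^xWh'\Bigr)^{1/2}\le c\,x\sqrt T\qquad\text{for all }x\in[a,b]\;,\tag{6}$$
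*then $V_T\ge\theta\,G(b)\sqrt T$. In particular,*
$$\liminf_{T\to\infty}\frac{V_T^2}T\ge\frac12\int_0^{\bar x}W(x)\,h'(x)\,dx\;.\tag{7}$$

*Proof.* Choose $\varepsilon\in(0,\frac12)$ with $(1-\varepsilon)^{3/2}(1-\sqrt\varepsilon)\ge\theta$. In a given round, let $z$ be the level of the laggards minus that of the leaders.

*Step 1: meeting the target determines the learning rate.* We claim that there is $\zeta\in(0,1)$ such that, for all $x\in(0,b]$,
$$g(q(x))\le\frac{\zeta x}{3K}\quad\Longrightarrow\quad z\,w\ge(1-\varepsilon)^2\,\frac{W(x)h'(x)}8\;.\tag{8}$$
Every coordinate of $q(x)$ is at least $x/K$. So the hypothesis and Lemma 8 give $|p_k/q_k(x)-1|\le\zeta$ for all $k$. For small $\zeta$, (4) then yields $w\ge(1-\varepsilon)\,\eta W(x)/8$. By (5),
$$\eta z\ge h'(x)-\int_{q_-}^{(1+\zeta)q_-}\phi'-\int_{(1-\zeta)q_+}^{q_+}\phi'\;.$$
Since $x\le b$, we have $q_+/q_-\ge\lambda$ for some $\lambda>1$ independent of $x$. Divide the two integrals above by $\int_{q_-}^{\lambda q_-}\phi'$ and $\int_{q_+/\lambda}^{q_+}\phi'$, respectively. Both denominators are at most $h'(x)$. By homogeneity of $\phi'$, the two ratios do not depend on $x$, and they vanish as $\zeta\to0$. Thus $\eta z\ge(1-\varepsilon)h'(x)$ for small $\zeta$, and (8) follows.

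*Step 2: a nondecreasing potential.* Define
$$u_t:=(1-\varepsilon)^{3/2}\sqrt{(1+\varepsilon)T-t},\qquad\Psi_t:=\max_{x\in[a,b]}\Bigl\{\sum_{s\le t}\langle p_s-q(x),\ell_s\rangle+u_tG(x)\Bigr\}\;.$$
If $T$ is large in terms of $\varepsilon$, then for $2\le t\le T$,
$$u_{t-1}-u_t=\frac{(1-\varepsilon)^3}{u_{t-1}+u_t}\le\frac{(1-\varepsilon)^2}{2u_{t-1}}\le\frac1{2\sqrt{\varepsilon T}}\;.\tag{9}$$
In round $t\ge2$, take a maximizer $x$ in $\Psi_{t-1}$ and apply Lemma 8 with the target $q(x)$. Then
$$\Psi_t\ge\Psi_{t-1}+g(q(x))-\delta,\qquad\text{where }\delta:=(u_{t-1}-u_t)\,G(x)\;.$$

Suppose that $g(q(x))<\delta$. Then $G(x)>0$, so $x>a$. The function maximized in $\Psi_{t-1}$ is $x'\mapsto u_{t-1}G(x')-zx'$ plus a constant. Its left derivative at $x$ is nonnegative, so $z\le u_{t-1}G'(x)$.

Take $c:=2\zeta\sqrt\varepsilon/(3K)$. By (6) and (9), the hypothesis of (8) holds. Since $Wh'=4GG'>0$, we obtain $z>0$ and
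$$g(q(x))\ge w\ge(1-\varepsilon)^2\,\frac{G(x)G'(x)}{2z}\ge(1-\varepsilon)^2\,\frac{G(x)}{2u_{t-1}}\ge\delta\;,$$
a contradiction. Hence $\Psi_t$ is nondecreasing.

Now $\Psi_1=u_1G(b)$ and $\Psi_T\le R_T+u_TG(b)$. Once $\varepsilon T\ge1$, this gives
$$R_T\ge(u_1-u_T)\,G(b)\ge\theta\,G(b)\sqrt T\;.$$
For fixed $a$, condition (6) holds for all large $T$. Letting $a\to0$, $b\to\bar x$ and $\theta\to1$ proves (7). ∎

### 4.2 Tools for the upper bounds

We begin with the standard FTRL estimate. Write $q^\varepsilon:=(1-\varepsilon)e_1+\varepsilon\mathbf u$.

**Lemma 11.** *Let $F:\Delta^K\to[-\infty,\infty)$ be continuous, concave, symmetric and finite on the relative interior. Let $p_t$ maximize $\Theta_t:=F/\eta-\langle L_{t-1},\cdot\rangle$. For $0\le\varepsilon<1$,*
$$R_T\le\varepsilon T+\frac{\max F-F(q^\varepsilon)}\eta+\sum_{t\le T}\Bigl[\langle p_t-p_{t+1},\ell_t\rangle-\Theta_t(p_t)+\Theta_t(p_{t+1})\Bigr]\;.\tag{10}$$
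*If $F$ is $\mu$-strongly concave with respect to $\|\cdot\|_1$, a suitable $\eta$ gives*
$$R_T\le\varepsilon T+\sqrt{T\,\bigl(\max F-F(q^\varepsilon)\bigr)/(2\mu)}\;.\tag{11}$$

*Proof.* By symmetry, assume that expert 1 is best. The bracket equals $\langle p_t,\ell_t\rangle+\Theta_{t+1}(p_{t+1})-\Theta_t(p_t)$. Sum over $t$ and use $\Theta_{T+1}(p_{T+1})\ge\Theta_{T+1}(q^\varepsilon)$ to get (10).

Under strong concavity, the bracket is at most $d/2-\mu d^2/(2\eta)\le\eta/(8\mu)$, where $d:=\|p_t-p_{t+1}\|_1$. Optimizing over $\eta$ gives (11). ∎

The choice $F=S_\alpha$ and $\varepsilon=0$ gives (2). The next lemma shows that a rule can also implement increasing functions of $S_\alpha$ (compare [2]).

**Lemma 12 (Implicit learning rates).** *Let $\alpha>0$, let $f$ be increasing, and let $p$ maximize $f\circ S_\alpha-\langle L,\cdot\rangle$ on $\Delta^K$. If $f$ has a finite positive derivative at $S_\alpha(p)$, then $p$ is the prediction (1) with learning rate $1/f'(S_\alpha(p))$.*

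*Proof.* For $q\in\Delta^K$ and $s\in(0,1)$, concavity of $S_\alpha$ and optimality of $p$ give
$$f\bigl((1-s)S_\alpha(p)+sS_\alpha(q)\bigr)-f\bigl(S_\alpha(p)\bigr)\le s\,\langle L,q-p\rangle\;.$$
Dividing by $s$ and letting $s\to0$ yields $f'(S_\alpha(p))\,\bigl(S_\alpha(q)-S_\alpha(p)\bigr)\le\langle L,q-p\rangle$. ∎

**Proposition 13.** *Let $\alpha>0$ and $F=f\circ S_\alpha$, where $f$ is $C^2$ with $f>0$ and $f'>0$ on a neighborhood of $S_\alpha(\Delta^K)$. Suppose that*
$$-F(p)\cdot v^\top\nabla^2F(p)\,v\ge\tfrac14\|v\|_1^2\tag{12}$$
*for all $p\in\operatorname{relint}\Delta^K$ and all tangent $v$. Then $\limsup_{T\to\infty}V_T/\sqrt T\le\max F$.*

*Proof.* Fix $\theta>1$ and put $a_t:=\theta\sqrt{T+1-t}$. Let $p_t$ maximize $a_tF-\langle L_{t-1},\cdot\rangle$, and let $\Phi_t$ be the maximum value. By Lemma 12, $p_1,\dots,p_T$ are the predictions of a rule. Since $a_{T+1}=0$,
$$R_T=\theta\sqrt T\max F+\sum_{t\le T}X_t,\qquad X_t:=\Phi_{t+1}-\Phi_t+\langle p_t,\ell_t\rangle\;.$$

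Let $d:=\|p_t-p_{t+1}\|_1$, and let $\bar F$ be the maximum of $F$ on the segment $[p_t,p_{t+1}]$. By (12), $F$ is $1/(4\bar F)$-strongly concave on this segment. For segments meeting the boundary, this follows by approximation from the interior. Using also $a_t-a_{t+1}\ge\theta^2/(2a_t)$, we get
$$X_t\le\frac d2-\frac{a_td^2}{8\bar F}-\frac{\theta^2F(p_{t+1})}{2a_t}\le\frac{\bar F-\theta^2F(p_{t+1})}{2a_t}\;.$$

As $F$ is positive and continuous on $\Delta^K$, there is $d_0>0$, independent of $T$, such that $d\le d_0$ implies $\bar F\le\theta^2F(p_{t+1})$. In that case $X_t\le0$. If $d>d_0$ and $a_t\ge4\max F/d_0$, the first inequality again gives $X_t\le0$. The number of remaining rounds is bounded independently of $T$, and each has $X_t\le1$. Letting $T\to\infty$ and then $\theta\to1$ completes the proof. ∎

Appendix A constructs a function $F$ that matches the area bound in high dimension.

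**Lemma 14.** *Let $\alpha\in(0,1)\cup(1,2)$ and $r>1$. For all large $K$, some $F$ satisfies the assumptions of Proposition 13 and*
$$\max F^2\le\bigl(r^2\rho_\alpha^2+o(1)\bigr)\,\frac{M_{\alpha,K}}{2\,C_{\alpha,K}}\qquad\text{as }K\to\infty\;.$$

## 5 The Proofs

### Proof of Theorem 4

Write $C=C_{\alpha,K}$ and $M=M_{\alpha,K}$. By (2), $\overline\rho_{\alpha,K}\le1$. Since $\rho_1=\rho_2=1$, this gives $\limsup_K\overline\rho_{\alpha,K}\le\rho_\alpha$ for $\alpha\in\{1,2\}$. For the other values of $\alpha$, the same inequality follows from Proposition 13 and Lemma 14 by letting $r\to1$.

For the lower bounds, form as many pairs as possible in both groups. By (7),
$$\underline\rho_{\alpha,K}^{\,2}\ge\int_0^{\bar x}C\,W(x)\,\frac{h'(x)}M\,dx\;.\tag{13}$$

**Case $0<\alpha\le1$.** Take $j=2$. The pair of leaders alone gives $CW(x)\ge(1-x)^{2-\alpha}\ge(1-x)^2$. Both $(1-x)^2$ and $h'$ are decreasing, so Chebyshev's integral inequality yields
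$$\underline\rho_{\alpha,K}^{\,2}\ge\frac13\cdot\frac{h(\bar x)-h(0)}M=\frac13\cdot\frac{\int_2^Ks^{-\alpha}ds}{\int_1^Ks^{-\alpha}ds}\ge\frac1{12}\;.$$
The last step uses $\int_2^Ks^{-\alpha}ds\ge\frac13$ and $\int_1^2s^{-\alpha}ds\le1$.

If $\alpha<1$, then $h'(x)/M\to\alpha x^{\alpha-1}$ as $K\to\infty$. By Fatou's lemma,
$$\liminf_{K\to\infty}\underline\rho_{\alpha,K}^{\,2}\ge\int_0^1\alpha x^{\alpha-1}(1-x)^{2-\alpha}dx=\rho_\alpha^2\;.$$

If $\alpha=1$, then $\int_0^{\bar x}h'=\ln(K/2)$. Also, $W=1$ for even $K$ and $W\ge1-1/K$ for odd $K$. So the right-hand side of (13) tends to $1$.

**Case $1<\alpha\le2$.** Take $j=1$ and write $x=s\bar x$, so that $q(x)=s\mathbf u+(1-s)e_1$. The number of paired experts is $n:=2\lfloor(K-1)/2\rfloor\ge\max\{K/2,\,K-2\}$. Hence
$$CW(x)\ge\frac nK\,s^{2-\alpha}\ge\frac s2\;.$$
As $K\to\infty$, we have $h'(x)/M\to\alpha(1-x)^{\alpha-1}$. Fatou's lemma gives
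$$\liminf_{K\to\infty}\underline\rho_{\alpha,K}^{\,2}\ge\int_0^1\alpha x^{2-\alpha}(1-x)^{\alpha-1}dx=\rho_\alpha^2\;.$$

For the uniform bound, put $v:=e_1-\mathbf u$. Taylor's formula gives
$$J(\tau):=S_\alpha(\mathbf u)-S_\alpha(\mathbf u+\tau v)=\tau^2\sum_kv_k^2\int_0^1(1-y)\Bigl(\frac1K+y\tau v_k\Bigr)^{\alpha-2}dy\;.$$
For $k=1$, the integral is nonincreasing in $\tau$. For $k>1$, it is always at least $K^{2-\alpha}/2$, and it equals $K^{2-\alpha}/\alpha$ at $\tau=1$. Therefore $J(\tau)\ge\tau^2J(1)/2=\tau^2M/2$ on $[0,1]$. Using $CW\ge s/2$ in (13) and integrating by parts,
$$\underline\rho_{\alpha,K}^{\,2}\ge\frac1{2M}\int_0^1J(\tau)\,d\tau\ge\frac1{12}\;.$$
This proves the theorem. The estimates of $W$ for $\alpha=1$ and $\alpha=2$ also prove Remark 6. ∎

### Proof of Theorem 3

In the lower bounds, $R$ denotes the worst-case regret of a given rule. The first round alone forces $R\ge\frac12$. All entries of Table 1 are $o(T)$, so we may assume $R\le T/1000$.

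**Case $K=2$.** Suppose that $L_1<L_2$. Any prediction with $\frac12<p_1<1$ results from $\eta=(\phi(p_1)-\phi(p_2))/(L_2-L_1)$, and a tie produces $\mathbf u$. So a rule can reproduce exponential weights, whose regret is $O(\sqrt T)$. Every algorithm has worst-case regret $\Omega(\sqrt T)$ with two experts [4].

From now on, $K\ge3$.

**Case $\alpha<0$.** We have $\max S_\alpha-S_\alpha(q^\varepsilon)\lesssim K^{1-\alpha}\varepsilon^\alpha$. The upper bound follows from (11) with $\mu=2^{1-\alpha}$ and $\varepsilon=(K^{1-\alpha}/T)^{1/(2-\alpha)}$.

For the lower bound, take one pair of leaders and $K-2$ unpaired laggards. Apply Lemma 9 to $q(x)$ with $x:=4R/T$. In the resulting round, $g(q(x))\le x/2$, and the difference of levels satisfies $z\le T/4$.

Both leaders have probability at least $\frac13$ by Lemma 8. The laggards have equal probabilities, each at most $s:=18R/(KT)\le\frac16$. By (4), $\eta\lesssim w\le2R/T$. By (5),
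$$R\gtrsim\eta z\ge\phi(2s)-\phi(s)\gtrsim(KT/R)^{1-\alpha}\;.$$
Hence $R\gtrsim(KT)^{(1-\alpha)/(2-\alpha)}$.

**Case $\alpha=0$.** We have $\max S_0-S_0(q^\varepsilon)\le K\ln(1/\varepsilon)$. The upper bound follows from (11) with $\varepsilon=1/T$.

For the lower bound, use Proposition 10 with the same groups and pair as above, and with $b=\bar x/2$. Here $W(x)=(1-x)^2/2$ and $h'(x)=(K-2)/x-2/(1-x)$. Thus
$$0\le\frac{K-2}4\ln\frac xa-G(x)^2\le K\;.$$
In particular $G(x)\le\sqrt K\,x/a$, so (6) holds for $a:=\sqrt K/(c\sqrt T)$. It follows that
$$\liminf_{T\to\infty}\frac{V_T^2}{T\ln T}\ge\frac{K-2}8\ge\frac K{24}\;.$$

**Case $0<\alpha\le2$.** This follows from Theorem 4.

**Case $\alpha>2$, upper bounds.** Since $|\phi(s)-\phi(s')|\ge\phi(|s-s'|)$, integration gives
$$D_\alpha(q\Vert p)\ge\frac1{\alpha(\alpha-1)}\sum_k|q_k-p_k|^\alpha\;.$$
Take $F=S_\alpha$ and $\varepsilon=0$ in (10). First-order optimality gives $\Theta_t(p_t)-\Theta_t(p_{t+1})\ge D_\alpha(p_{t+1}\Vert p_t)/\eta$. So each bracket is at most
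$$K\cdot\sup_{d\ge0}\Bigl\{d-\frac{d^\alpha}{\alpha(\alpha-1)\eta}\Bigr\}\lesssim K\eta^{1/(\alpha-1)}\;.$$
As $M_{\alpha,K}\le\frac12$, the constant rate $\eta=(KT)^{1/\alpha-1}$ gives $V_T\le V_T^{\rm sch}\lesssim(KT)^{1-1/\alpha}$.

For $K=3$, define
$$H(p):=1-\sum_kp_k^\alpha=1+\alpha(\alpha-1)S_\alpha(p),\qquad F(p):=-\int_{H(p)}^1y^{2-\alpha}\,dy\;.$$
We claim that $F$ is strongly concave, although $S_\alpha$ is not. Let $p_1\ge p_2\ge p_3>0$ and let $v$ be tangent. Then $H(p)\le\alpha(1-p_1)\le2\alpha p_2$ and $\|v\|_1\le2(|v_1|+|v_2|)$. Hence
$$Q_p(v)\ge p_2^{\alpha-2}(v_1^2+v_2^2)\gtrsim H(p)^{\alpha-2}\|v\|_1^2\;.$$
Since $F$ is a concave increasing function of $H$,
$$-v^\top\nabla^2F(p)\,v\ge\alpha(\alpha-1)H(p)^{2-\alpha}Q_p(v)\gtrsim\|v\|_1^2\;,$$
which proves the claim.

Next, $H(q^\varepsilon)\ge1-\max_kq^\varepsilon_k=2\varepsilon/3$. So at a vertex, $F$ either equals $-\infty$ or has infinite slope toward $\mathbf u$. The predictions of Lemma 11 therefore avoid the vertices, and by Lemma 12 they come from a rule. By (11),
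$$V_T\lesssim\varepsilon T+\Bigl(T\int_{2\varepsilon/3}^1y^{2-\alpha}dy\Bigr)^{1/2}\;.$$
The choice $\varepsilon=T^{-1/(\alpha-1)}$ gives the upper bounds in the last three rows of Table 1.

**Case $\alpha>2$, lower bounds.** Let $A:=\{3,\dots,K\}$ if $K\ge4$, and $A:=\{2,3\}$ if $K=3$. Let every other expert be a group by itself. Form $m:=\lfloor|A|/2\rfloor\ge K/5$ pairs in $A$.

Take any target with $q(A)=x:=16R/T$, and consider the round given by Lemma 9. In that round $g(q)\le x/8$. If $p^-=0$, then $|A|\le3m$ would give
$$w=\frac{mp^+}2\ge\frac{p(A)}6\ge\frac{7x}{48}>\frac x8\;,$$
which is impossible. So $p^->0$ and (4) applies. As $p^+\le p(A)/m\le2x/m$, we obtain
$$\eta\le2\phi(p^+)\lesssim\Bigl(\frac R{KT}\Bigr)^{\alpha-1}\;.\tag{14}$$
We combine (14) with three different lower bounds on $\eta$.

*(a) Rules, $K\ge4$.* Choose $q_1=\frac23-x$ and $q_2=\frac13$. Then $p_1\ge\frac35$ and $0<p_2\le\frac25$, while Lemma 9 gives $L_2-L_1\le3R$. By (3), $\eta\gtrsim1/R$. With (14), this yields $R\gtrsim(KT)^{1-1/\alpha}$.

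*(b) Rules, $K=3$.* Now $p_1\ge\frac35$ and $p^+\le\frac25$, while Lemma 9 gives $\Lambda_A-L_1\le R/x=T/16$. By (5), $\eta\gtrsim1/T$. With (14), this yields $R\gtrsim T^{(\alpha-2)/(\alpha-1)}$, which settles $\alpha>3$.

For $2<\alpha<3$, inequality (7) with $j=1$ gives $V_T\gtrsim\sqrt T$.

For $\alpha=3$ and $j=1$, we have $W(x)=4/x$ and $h'(x)=\frac12\bigl((1-x)^2-x^2/4\bigr)$. Thus $0\le\ln(x/a)-G(x)^2\le2$. Condition (6) holds with $b=\frac12$ and $a:=1/(c\sqrt T)$, so $\liminf_TV_T^2/(T\ln T)\ge\frac12$.

*(c) Schedules, $K=3$.* Put
$$\eta_0:=\frac{\phi(2/3)-\phi(1/6)}{4R},\qquad N:=\lceil4R\rceil\le T/2\;.$$
Suppose that $N$ rounds have $\eta_t\le\eta_0$. Use the losses $(0,1,1)$ in those rounds and zero losses elsewhere. Before each of them, $L_2-L_1=L_3-L_1<4R$. By (3), expert 1 then receives probability at most $\frac23$. The regret is at least $N/3>R$, a contradiction.

Hence $T'\ge T/2$ rounds have $\eta_t>\eta_0$. Assigning zero losses to all other rounds leaves a schedule with horizon $T'$ and worst-case regret at most $R$. The derivation of (14) applies to it and gives $1/R\lesssim(R/T)^{\alpha-1}$. Therefore $R\gtrsim T^{1-1/\alpha}$, which proves part 2. ∎

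## 6 Conclusion

We determined the large-horizon order of the best regret of Tsallis-regularized FTRL over all deterministic learning-rate rules. For $0<\alpha\le2$ and $K\ge3$, the bound obtained from the Pinsker constant of [1] is optimal up to a universal factor, and the best ratio tends to $\rho_\alpha$ as $K\to\infty$. Where the Pinsker constant vanishes, learning rates restore $\sqrt T$ regret exactly when $K=3$ and $2<\alpha<3$. We have not determined the leading constant of $V_T$ for fixed $K\ge3$.

## References

1. G. Beretta, T. Cesari, R. Colomboni. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744, 2026.
2. B. Bilodeau, J. Negrea, D. M. Roy. Relaxing the i.i.d. assumption: adaptively minimax optimal regret via root-entropic regularization. arXiv:2007.06552, 2020.
3. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
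4. T. M. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
5. S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR* 15, 2014.
6. N. Gravin, Y. Peres, B. Sivan. Tight lower bounds for multiplicative weights algorithmic families. arXiv:1607.02834, 2016.
7. S. Ito, T. Tsuchiya, J. Honda. Adaptive learning rate for Follow-the-Regularized-Leader: competitive analysis and best-of-both-worlds. arXiv:2403.00715, 2024.
8. E. Johnson, D. Martínez-Rubio, C. Pike-Burke, P. Rebeschini. On the necessity of adaptive regularisation: optimal anytime online learning on $\ell_p$-balls. arXiv:2506.19752, 2025.
9. V. A. Kobzar, R. V. Kohn, Z. Wang. New potential-based bounds for prediction with expert advice. *COLT*, 2020.
10. F. Orabona, D. Pál. Scale-free online learning. arXiv:1601.01974, 2016.
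11. N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

## Appendix A. Proof of Lemma 14: Curvature on the Level Sets of the Entropy

Here $\alpha$ and $r$ are fixed. Each $o(1)$ refers to $K\to\infty$ and is uniform in $p$. Define
$$y=y(p):=\frac{\|p\|_\alpha}{\max_{q\in\Delta^K}\|q\|_\alpha}\in(0,1],\qquad Z:=\max_{\Delta^K}|S_\alpha|,\qquad m(s):=\alpha s^{\alpha-1}(r-s)^{2-\alpha}\;.$$
Then $S_\alpha=Zy^\alpha$ for $\alpha<1$, and $S_\alpha=-Zy^\alpha$ for $\alpha>1$. Set
$$\bigl(\kappa,\,E(y)\bigr):=\begin{cases}\bigl(2^{1-\alpha},\ \int_0^ym\bigr)&\text{if }\alpha<1,\\[2pt]\bigl(K^{1-\alpha},\ \int_y^rm\bigr)&\text{if }\alpha>1,\end{cases}\qquad F:=\sqrt{\frac{Z\,E(y)}{2\kappa}}\;.$$
Thus $F=f\circ S_\alpha$, where $f$ is smooth and positive near $S_\alpha(\Delta^K)$, and
$$ff'=\frac{(r-y)^{2-\alpha}}{4\kappa},\qquad-v^\top\nabla^2F\,v=f'\,Q_p(v)-f''\,\langle\nabla S_\alpha,v\rangle^2\;.\tag{15}$$
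We have $E\le\int_0^rm=r^2\rho_\alpha^2$. Also, $Z/M_{\alpha,K}\to1$ and $\kappa/C_{\alpha,K}\to1$. This gives the claimed bound on $\max F^2$.

It remains to check (12). Let $I:=\{k:p_k>K^{-1/2}\}$ and $\mu:=p(I)$, and note that $|I|\le\sqrt K$.

**Case $\alpha<1$.** Applying Jensen's inequality on $I$ and on its complement gives $y^\alpha\le K^{-(1-\alpha)/2}+(1-\mu)^\alpha$. So $\mu\le1-y+o(1)$. For any set $P$ of coordinates,
$$\sum_{k\in P}p_k^{2-\alpha}\le p(P\cap I)^{2-\alpha}+K^{-(1-\alpha)/2}\le\bigl(p(P\cap I)+o(1)\bigr)^{2-\alpha}\;.$$
The positive and negative parts of a tangent vector $v$ each have mass $\|v\|_1/2$. Apply the Cauchy–Schwarz inequality on their two supports, and then use that $s\mapsto s^{\alpha-2}$ is convex and decreasing. For large $K$,
$$Q_p(v)\ge\frac{\|v\|_1^2}4\cdot2\Bigl(\frac\mu2+o(1)\Bigr)^{\alpha-2}\ge\kappa\,(r-y)^{\alpha-2}\|v\|_1^2\;.$$
Since $ff'$ decreases with $S_\alpha$, we have $f''\le0$. Now (15) gives (12).

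**Case $1<\alpha<2$.** Here $y^\alpha\le\mu^\alpha+K^{-(\alpha-1)/2}$, so $1-\mu\le1-y+o(1)$. By Jensen's inequality,
$$\sum_kp_k^{2-\alpha}\le K^{(\alpha-1)/2}+K^{\alpha-1}(1-\mu)^{2-\alpha}\le K^{\alpha-1}\bigl((1-y)^{2-\alpha}+o(1)\bigr)\;.\tag{16}$$
This time $f''$ can be positive. Differentiating the first identity in (15) turns the second into
$$-v^\top\nabla^2F\,v=f'\cdot\Bigl[Q_p(v)-\beta(y)\,y^{-\alpha}\Bigl(\sum_kp_k^{\alpha-1}v_k\Bigr)^2\Bigr]\;,\tag{17}$$
where
$$\beta(y):=\frac y{\alpha-1}\Bigl(\frac{2-\alpha}{r-y}-\frac{m(y)}{2E(y)}\Bigr)=1-\frac y{\alpha-1}\Bigl(\frac{m'(y)}{m(y)}+\frac{m(y)}{2E(y)}\Bigr)\;.$$

We claim that $\beta<1$ on $(0,1]$. This is clear where $m'(y)\ge0$. The function $m$ is a multiple of a weighted geometric mean of $s$ and $r-s$, so it is strictly concave on $[0,r]$. Where $m'(y)<0$, comparison with the tangent line at $y$ gives $E(y)<m(y)^2/(2|m'(y)|)$. This proves the claim.

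The function $\beta$ is continuous and independent of $K$, and its first expression is at most a constant times $y$. So $\beta_+:=\max\{\beta,0\}$ satisfies $\beta_+/(1-\beta_+)\le c_{\alpha,r}\,y$ on $(0,1]$. As $y\ge K^{-(\alpha-1)/\alpha}$,
$$\omega:=\frac{\beta_+\,y^{-\alpha}}{1-\beta_+}\le c_{\alpha,r}\,K^{(\alpha-1)^2/\alpha}=o(K^{\alpha-1})\;.$$

Replace $\beta$ by $\beta_+$ in the bracket of (17), which can only decrease it, and let $\Sigma$ be the matrix of the resulting quadratic form. The Sherman–Morrison formula gives
$$\Sigma^{-1}=\operatorname{diag}(p_k^{2-\alpha})+\omega\,pp^\top,$$
so $\Sigma$ is positive definite. Let $\sigma$ be the sign vector of $v$. By the Cauchy–Schwarz inequality and (16), for large $K$,
$$\|v\|_1^2\le(\sigma^\top\Sigma^{-1}\sigma)(v^\top\Sigma v)\le K^{\alpha-1}\bigl((1-y)^{2-\alpha}+o(1)\bigr)\,v^\top\Sigma v\le\frac{(r-y)^{2-\alpha}}\kappa\,v^\top\Sigma v\;.$$
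Together with (15) and (17), this gives (12). ∎

## Appendix B. Proof of Remark 7

Let $\alpha>1$ and $\nu:=1/(\alpha-1)$. For $s>\min_kL_k$, define
$$N(s):=\sum_k(s-L_k)_+^\nu,\qquad\pi_k(s):=\frac{(s-L_k)_+^\nu}{N(s)}\;.$$
The distribution $\pi(s)$ satisfies the optimality conditions of (1) with learning rate $N(s)^{1-\alpha}/(\alpha-1)$.

Fix $\lambda>0$, and in each round draw $s$ with density proportional to $N(s)e^{-\lambda s}$. Then, as a function of $k$,
$$\mathbb E[\pi_k(s)]\ \propto\ \int(s-L_k)_+^\nu\,e^{-\lambda s}\,ds\ \propto\ e^{-\lambda L_k}\;.$$
On a fixed loss sequence, the expected regret therefore equals the regret of exponential weights with rate $\lambda$. By (2) with $\alpha=1$, a suitable $\lambda$ makes it at most $\sqrt{T\ln K/2}$. ∎
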